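# A Short Proof of the Safe-1-KLSS Theorem for Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online search in imperfect information games is called safe if it does not make a strategy more exploitable. Liu, Fu, Fu and Yang (2023) showed that their algorithm Safe-1-KLSS is safe even though it solves each order-1 subgame independently, and they bounded its improvement from below. Their proof decomposes a common-knowledge margin and then invokes the safety theorem for Maxmargin solving. In this paper, we give a shorter, self-contained proof of the same bound. We fix one best response to the refined strategy and test every local margin against it, so neither the common-knowledge margin nor an earlier safety theorem is needed. The same inequality shows that their opponent-limited algorithm OLSS-I is safe when all pure undominated opponent strategies are included. As in the original theorems, the game is finite, two-player and zero-sum with perfect recall, values are exact, gifts are unscaled, and there is one round of subgame solving.

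## 1. Introduction

Strong agents for Imperfect Information Games (IIGs) often compute a *blueprint* strategy offline and refine it during play (Moravčík et al., 2017; Brown & Sandholm, 2018). The refinement is *safe* if it is no more exploitable than the blueprint. The classical safe methods (Burch et al., 2014; Moravcik et al., 2016; Brown & Sandholm, 2017) solve an entire common-knowledge subgame, which can be very large.

Order-1 Knowledge-Limited Subgame Solving (1-KLSS) searches only below the current information set, but independent applications of it can be unsafe (Zhang & Sandholm, 2021). Safe-1-KLSS (Liu et al., 2023) repairs this by sharing an *internal gift* among the order-1 subgames. The main theorem of that work, Theorem 4.1, bounds the resulting improvement in exploitability. The only proof we know has two layers. The first rewrites the common-knowledge margin, decomposes it, and bounds it by Jensen's inequality. The second carries that margin to the full game by citing Theorem 1 of Moravcik et al. (2016).

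In this paper, we compare the two exploitabilities directly. Take one best response to the refined strategy. Its regret against the blueprint is at least the expected gift it gives in the subgame. Adding the change in its payoff to both sides shows that the improvement in exploitability is at least an expected local margin. This is Eq. (6) below.

Grouping the terms of Eq. (6) by both players' information sets proves the Safe-1-KLSS theorem. Grouping them by the searching player's information sets proves the safety of Opponent-Limited Subgame Solving (OLSS-I) with all pure undominated strategies, which is their Theorem 5.1. Both results keep their original scope: finite two-player zero-sum games with perfect recall, exact values, unscaled gifts, and one round of solving. Table 1 compares the proofs.

| Ingredient | Liu et al. (2023) | This paper |
|---|---|---|
| Intermediate margin for the whole subgame | rewritten, decomposed and bounded | not used |
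| Counterfactual best response to the refined strategy | used | not used |
| Earlier safety theorem | Moravcik et al. (2016) | none |
| OLSS-I | separate derivation, their Eqs. (21)–(29) | the same inequality, regrouped |

*Table 1: Overview of the two proofs.*

## 2. Notation

The game is finite, two-player and zero-sum. Player $P_1$ refines its strategy, and $P_2$ is the opponent. Every history belongs to one information set (infoset) of each player, regardless of who acts there. We write $\emptyset$ for the initial history and for its infoset.

We assume perfect recall: histories in an infoset of a player share the sequence of that player's earlier infosets and actions. An infoset $K'$ of $P_2$ *follows* an infoset $K$ of $P_2$ if some history in $K'$ equals or descends from a history in $K$. By perfect recall, this then holds for every history in $K'$.

The blueprint is $\sigma_1$, and $\tau$ denotes a behavioral strategy of $P_2$. Let $u(\sigma_1,\tau)$ be the expected payoff **of $P_2$**, and let $u(\sigma_1,\tau\mid h)$ be its expected payoff from history $h$. The exploitability $e(\sigma_1)$ equals $\max_\tau u(\sigma_1,\tau)$ minus the value of the game for $P_2$.

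The probability of reaching $h$ under $\langle\sigma_1,\tau\rangle$ factors as
$$p^\tau(h)=w(h)\,\pi_2^\tau(h),$$
where $w(h)=\pi_{-2}^{\sigma_1}(h)$ is the contribution of $P_1$ and chance. We extend $p^\tau$ and $w$ to sets by summation. On an infoset $K$ of $P_2$, the factor $\pi_2^\tau$ has a constant value $\pi_2^\tau(K)$. Throughout, terms of weight zero are omitted from sums.

For an infoset $K$ of $P_2$ with $w(K)>0$, the *counterfactual value* and the *internal gift* of $\tau$ are
$$v^\tau(K)=\sum_{h\in K}\frac{w(h)}{w(K)}\,u(\sigma_1,\tau\mid h),\qquad R^\tau(K)=v^\rho(K)-v^\tau(K)\ge 0. \tag{1}$$
Here $\rho$ is a fixed *counterfactual best response* to the blueprint, that is, a strategy maximizing $v^\tau(K)$ at all such $K$ at once. The usual bottom-up best-response computation produces one (Burch et al., 2014). Thus $v^\rho(K)$ is the value usually written $CBV^{\sigma_1}(K)$, and $R^\tau(\emptyset)$ is the regret of $\tau$ against the blueprint in the full game.

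## 3. Previous Subgame Solving

A common-knowledge subgame $S$ is closed under descendants and under the infosets of both players. Its set of roots $S_{top}$ is partitioned by the root infosets of $P_1$, denoted by $I$, and also by those of $P_2$, denoted by $J$. The refined strategy $\sigma_1'$ agrees with $\sigma_1$ outside $S$.

### 3.1. Common-Knowledge Subgame Solving

The common-knowledge margin at $J$ is $CBV^{\sigma_1}(J)-CBV^{\sigma_1'}(J)$. Burch et al. (2014) showed, by induction over infosets, that non-negative margins imply safety. Moravcik et al. (2016) added a quantitative improvement when a best response reaches the subgame. Brown & Sandholm (2017) enlarged the margins by gifts from the opponent's earlier mistakes.

Two recent results are close to part of our argument. Kubíček et al. (2026, Theorem 1), following Moravčík et al. (2017), bound the improvement by a reach-weighted sum of these margins. Li & Huang (2026) study multiplayer games by splitting a deviation into a trunk part and subgame continuations. Both work with common-knowledge margins, so applying them to Safe-1-KLSS would still require the first layer of the original proof.

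### 3.2. Knowledge-Limited Subgame Solving

The order-1 subgame $S_I$ consists of $I$ and its descendants. These subgames partition $S$, and each is a union of infosets of $P_1$. Strategies chosen separately in them therefore combine into one strategy $\sigma_1'$.

When $S_I$ is solved, the opponent chooses its actions at the infosets that meet $S_I$. At its other infosets it plays the counterfactual best response (Zhang & Sandholm, 2021; Liu et al., 2023, Appendix A.2). Accordingly, let $\tau_I$ agree with $\tau$ at infosets meeting $S_I$ and with $\rho$ at all others. For a root $h\in I\cap J$ with $w(h)>0$, define
$$m^\tau(h)=u(\sigma_1,\tau\mid h)-u(\sigma_1',\tau\mid h)+R^{\tau_I}(J). \tag{2}$$
For $w(I\cap J)>0$, the *Safe-1-KLSS margin* is
$$M(I,J)=\min_\tau\sum_{h\in I\cap J}\frac{w(h)}{w(I\cap J)}\,m^\tau(h). \tag{3}$$
This is Eq. (7) of Liu et al. (2023). The averaged payoff difference is their $d^{\sigma^{S_I}}$, the gift is their $R^{\sigma_2^{S_I}}$, and both depend on $\tau$ only at infosets meeting $S_I$.

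Safe-1-KLSS chooses $\sigma_1'$ in each $S_I$ to maximize $\min_J M(I,J)$. Keeping the blueprint in $S_I$ is one available choice, and it gives $m^\tau(h)=R^{\tau_I}(J)\ge0$. Hence **every margin of the output is non-negative**. This is the only property of the algorithm that we use.

## 4. Safe Knowledge-Limited Subgame Solving

In this section, we first record two facts about gifts. We then use them to bound the change in exploitability.

### 4.1. Revisiting the Internal Gift

Switching to $\rho$ at an infoset gains exactly the gift there. This familiar observation, a form of the regret decomposition of Zinkevich et al. (2007), has two consequences.

**Lemma 4.1.** *For every strategy $\tau$ of $P_2$,*
$$\sum_J p^\tau(J)\,R^\tau(J)\le R^\tau(\emptyset). \tag{4}$$
*Moreover, for all root infosets $I$ and $J$ with $w(J)>0$,*
$$R^{\tau_I}(J)\le R^\tau(J). \tag{5}$$

Appendix A.1 obtains both inequalities from one identity.

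### 4.2. Safe-1-KLSS: Testing a Single Best Response

Let $\sigma_1'$ be any strategy that agrees with $\sigma_1$ outside $S$, and let $\tau$ be any best response to $\sigma_1'$. Then
$$e(\sigma_1)-e(\sigma_1')\ \ge\ \sum_{h\in S_{top}}p^\tau(h)\,m^\tau(h). \tag{6}$$
The derivation is in Appendix A.2. On each set $I\cap J$, the weights $p^\tau$ are proportional to $w$. So the right side is a weighted sum of the very averages that are minimized in Eq. (3), and the theorem follows.

**Theorem 4.2** (Liu et al., 2023, Theorem 4.1). *Let $\sigma_1$ be a blueprint in a finite two-player zero-sum game with perfect recall, and let $S$ be a common-knowledge subgame. Obtain $\sigma_1'$ by running Safe-1-KLSS independently in each $S_I$ and keeping $\sigma_1$ outside $S$. Then $e(\sigma_1')\le e(\sigma_1)$. If some best response $\tau$ to $\sigma_1'$ has $\pi_2^\tau(J)>0$ at a root infoset $J$, then*
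$$e(\sigma_1')\le e(\sigma_1)-\sum_I w(I\cap J)\,M(I,J). \tag{7}$$

The proof is in Appendix A.3. Since $w(I\cap J)=\big(\sum_{h\in J}\pi_{-2}^{\sigma_1}(h)\big)\,\beta_{-2}^{\sigma}(I\mid J)$ in their belief notation, Eq. (7) is exactly their bound. Their statement prints the reach condition with subscript 1. The intended subscript is 2, as in their Appendix A.3.

The two proofs are related as follows.

**Shared ideas:** The margin, the gift, and the grouping by $I\cap J$ are due to Liu et al. (2023). Eq. (5) plays the role of the last step of their Eq. (17). Zhang & Sandholm (2025) also describe Safe-1-KLSS as protecting value against each opponent strategy.

**Simplification:** The original proof lets the opponent re-optimize at each $J$, and it then needs a theorem to carry the resulting values to the root of the game. We hold one opponent strategy fixed, so payoff differences simply add. Jensen's inequality reduces to evaluating each minimum at that strategy.

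## 5. Opponent-Limited Subgame Solving

OLSS-I is given a set $\Sigma_2^N$ of strategies with which the opponent may reach the subgame. For $\mu\in\Sigma_2^N$ with $p^\mu(I)>0$, its margin is
$$M_{OL}(I,\mu)=\min_\tau\sum_{h\in I}\frac{p^\mu(h)}{p^\mu(I)}\,m^\tau(h). \tag{8}$$
This is Eq. (9) of Liu et al. (2023), because the game is zero-sum and the reach of $P_1$ is constant on $I$. The algorithm maximizes $\min_\mu M_{OL}(I,\mu)$ in each $S_I$. As before, the blueprint is an available choice, so all margins of the output are non-negative.

**Theorem 5.1** (Liu et al., 2023, Theorem 5.1). *In the setting of Theorem 4.2, use OLSS-I in place of Safe-1-KLSS. If $\Sigma_2^N$ contains every pure undominated strategy of $P_2$, then $e(\sigma_1')\le e(\sigma_1)$.*

We prove this in Appendix A.4 by grouping Eq. (6) by $I$ alone.

## 6. Example

In 100-matching pennies (Zhang & Sandholm, 2021), chance privately tells $P_1$ one of 100 equally likely numbers, and the players then play matching pennies. Let $P_2$ win $1$ on a match and lose $1$ otherwise. Suppose the blueprint plays heads with probability $0.55$, so that $e(\sigma_1)=0.1$.

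The subgame after the chance move has a single root infoset $J$ of $P_2$. The gift there is $0$ for heads and $0.2$ for tails. If $\sigma_1'$ plays heads with probability $x$ at $I$, then
$$M(I,J)=\min\{1.1-2x,\ 2x-0.9\}.$$
Safe-1-KLSS chooses $x=1/2$ at every $I$, with margin $0.1$. Eq. (7) gives $e(\sigma_1')\le 0$, so the bound is attained.

## 7. Conclusions and Future Work

We derived the Safe-1-KLSS theorem and the OLSS-I theorem from one inequality, obtained by testing the local margins against a single best response. Like the original statements, our results do not cover the doubled gifts used in the experiments of Liu et al. (2023), small sets of opponent strategies, or nested solving. It would be useful to know whether a similar test can identify when gifts may be safely enlarged.

## A. Proofs

### A.1. Proof for Lemma 4.1

*Proof.* Let $L$ be an infoset of $P_2$ with $w(L)>0$. Let $U$ be a set of infosets following $L$ that is *closed*, meaning that every infoset following a member of $U$ is in $U$. Let $\tau'$ play $\rho$ on $U$ and $\tau$ elsewhere.

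Start the game at a history of $L$ drawn in proportion to $w$, with $P_1$ playing $\sigma_1$. The strategies $\tau$ and $\tau'$ act alike until play enters $U$. Let $q(K)$ be the probability that it enters at $K$. All histories in $K$ share the earlier infosets and actions of $P_2$, so, given entry at $K$, the history is distributed in proportion to $w$. From there, $\tau$ earns $v^\tau(K)$ and $\tau'$ earns $v^\rho(K)$. Hence
$$R^\tau(L)-R^{\tau'}(L)=v^{\tau'}(L)-v^\tau(L)=\sum_K q(K)\,R^\tau(K). \tag{9}$$

For Eq. (4), take $L=\emptyset$ and let $U$ be the infosets of $P_2$ in $S$. The right side of Eq. (9) is $\sum_J p^\tau(J)R^\tau(J)$, and $R^{\tau'}(\emptyset)\ge0$.

For Eq. (5), take $L=J$ and let $U$ be the infosets that follow $J$ and miss $S_I$. This set is closed: if an infoset following $K\in U$ contained a history of $S_I$, the ancestor of that history in $K$ would lie in the same tree of $S$, and hence in $S_I$. Now $\tau'$ agrees with $\tau_I$ from $J$ onward, and the right side of Eq. (9) is non-negative. ∎

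### A.2. Proof for Equation 6

*Proof.* We have
$$
\begin{aligned}
e(\sigma_1)-e(\sigma_1')
&=R^\tau(\emptyset)+u(\sigma_1,\tau)-u(\sigma_1',\tau)\\
&=R^\tau(\emptyset)+\sum_{h\in S_{top}}p^\tau(h)\big[u(\sigma_1,\tau\mid h)-u(\sigma_1',\tau\mid h)\big]\\
&\ge\sum_{h\in S_{top}}p^\tau(h)\,m^\tau(h).
\end{aligned}
$$
The first line holds because $\tau$ is a best response to $\sigma_1'$. The second holds because $\sigma_1$ and $\sigma_1'$ agree until play enters $S$. The third uses $R^\tau(\emptyset)\ge\sum_{I,J}p^\tau(I\cap J)\,R^{\tau_I}(J)$, which is Eq. (4) followed by Eq. (5). ∎

### A.3. Proof for Theorem 4.2

*Proof.* Let $\tau$ be a best response to $\sigma_1'$. On each root infoset $J'$ we have $p^\tau(h)=\pi_2^\tau(J')\,w(h)$. So Eqs. (6) and (3) give
$$e(\sigma_1)-e(\sigma_1')\ \ge\ \sum_{J'}\pi_2^\tau(J')\sum_I w(I\cap J')\,M(I,J'). \tag{10}$$
All terms are non-negative, which proves safety.

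If $\pi_2^\tau(J)>0$, we may assume $\pi_2^\tau(J)=1$ by the standard purification argument (Kuhn, 1953). Draw one action from $\tau$ independently at each decision infoset. The resulting random pure strategy has, in expectation, the same reaches and payoff as $\tau$. Every draw of positive probability is therefore a best response, and at least one has reach $1$ at $J$. Apply Eq. (10) to that draw and keep only the term $J'=J$. ∎

### A.4. Proof for Theorem 5.1

*Proof.* Fix a mixed strategy of $P_1$ with full support. Among the pure best responses to $\sigma_1'$, choose $\tau$ with the largest payoff against this fixed strategy. Then $\tau$ is not even weakly dominated. Indeed, a mixed strategy dominating it would be supported on pure best responses to $\sigma_1'$, and one of these would earn more than $\tau$ against the fixed strategy.

Thus $\tau\in\Sigma_2^N$, and Eqs. (6) and (8) give
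$$e(\sigma_1)-e(\sigma_1')\ \ge\ \sum_I\sum_{h\in I}p^\tau(h)\,m^\tau(h)\ \ge\ \sum_I p^\tau(I)\,M_{OL}(I,\tau)\ \ge\ 0.$$
∎
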